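\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Otilde}{\tilde{O}}
\newcommand{\Coup}{\mathcal{M}(\p,\q)}

\title{A Conditional $(1/\eps)^{\Omega(d)}$ Lower Bound for\\ Near-Optimal Quadratic Transportation Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
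Altschuler, Bach, Rudi, and Weed find an $\eps$-optimal coupling for the quadratic transportation cost between two distributions on $n$ points of the unit ball of $\RR^d$ in time $n(\eps^{-1}\log n)^{O(d)}$. We show that, unless Orthogonal Vectors on random inputs has a truly subquadratic algorithm, the exponent $O(d)$ cannot be replaced by $o(d)$. This holds even if $d$ is fixed and the factor $n$ is relaxed to $n^{1.99}$. Under the worst-case Orthogonal Vectors hypothesis, the same bound holds for dual potentials and for multiplicative estimates of the cost. For additive estimates of the cost, we show that near-linear time with exponent $o(d)$ would give algorithms in unbounded dimension that run in time $O(n^{1+\gamma})+\Otilde(nd)$, for all fixed $\eps,\gamma>0$. These results come from one unconditional reduction, which embeds the matching problem of an orthogonality graph of dimension $O(\log n)$ into a transportation problem with $d\log(1/\eps)=O(\log n)$. It replaces each vertex by a probability distribution built from the integers of a number field.
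\end{abstract}

\section{Introduction}
The quadratic transportation metric, or $2$-Wasserstein distance, compares two distributions $\p$ and $\q$ on points $x_1,\dots,x_n\in\RR^d$ through the linear program
\[
W_2^2(\p,\q):=\min_{P\in\Coup}\sum_{i,j}P_{ij}\|x_i-x_j\|^2 ,
\]
where $\Coup$ is the set of couplings, that is, of nonnegative matrices with row sums $\p$ and column sums $\q$.

For points in the unit ball, there are two kinds of fast algorithm with additive error $\eps$. Those that ignore the geometry take time $\Otilde(n^2\,\mathrm{poly}(d/\eps))$ \cite{AWR17}. The algorithm of Altschuler, Bach, Rudi, and Weed \cite{ABRW18} uses the geometry, and returns the cost and a coupling in time
\begin{equation}\label{eq:abrw}
\Otilde\left(\frac{n}{\eps^3}\Big(\frac{C\log n}{\eps}\Big)^{d}\right).
\end{equation}
For fixed $d$, the dependence of \eqref{eq:abrw} on $n$ is optimal up to logarithms. What remains to be improved is the power of $1/\eps$.

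\begin{question}
Is there a truly subquadratic algorithm whose dependence on the precision is $(1/\eps)^{o(d)}$?
\end{question}

Known lower bounds for transportation \cite{Roh19} do not decide this. They concern instances with $d\log(1/\eps)=\omega(\log n)$, on which $(1/\eps)^{o(d)}$ may exceed every polynomial in $n$. We construct instances with $d\log(1/\eps)=O(\log n)$, at every scale from constant $d$ to constant $\eps$, and use them to give a conditional negative answer.

\subsection{Problem statement}
The input consists of $\eps\in(0,1)$, points $x_1,\dots,x_n$ in the unit ball of $\RR^d$ (not necessarily distinct), and distributions $\p,\q$ on them. The first two problems are those of \cite{ABRW18}.

\begin{problem}[Cost]\label{prob:val}
Output $\hat W$ with $|\hat W-W_2^2(\p,\q)|\le\eps$.
\end{problem}

\begin{problem}[Coupling]\label{prob:coup}
For some $\hat P\in\Coup$ of cost at most $W_2^2(\p,\q)+\eps$, output $n$ independent samples $(i,j)\sim\hat P$.
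\end{problem}

We ask only for samples so that the lower bound does not depend on how $\hat P$ is stored. A list of nonzero entries yields the samples in near-linear time. So does a low-rank factorization as in \cite{ABRW18}: draw $i\sim\p$, and find $j$ by binary search using prefix sums of the factors. The third problem asks for a certificate of the kind that scaling and primal--dual methods maintain.

\begin{problem}[Potentials]\label{prob:dual}
Output $\phi,\psi\in\RR^n$ with $\phi_i+\psi_j\le\|x_i-x_j\|^2$ for all $i,j$ and $\langle\phi,\p\rangle+\langle\psi,\q\rangle\ge W_2^2(\p,\q)-\eps$.
\end{problem}

Algorithms for these problems may be randomized, with error probability at most $n^{-10}$.

Our hypotheses concern two lists $A,B$ of $n$ vectors in $\{0,1\}^{\lfloor c\log n\rfloor}$. Each says that for every $\delta>0$ there is a $c$ for which no randomized algorithm performs the given task in time $O(n^{2-\delta})$.
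\begin{description}
\item[OV] \cite{Wil05}. Decide whether some $a\in A$ and $b\in B$ are orthogonal.
\item[Random OV.] The entries are independent Bernoulli variables, with a constant mean that is chosen along with $c$. With probability $1-o(1)$, find an orthogonal pair or correctly report that there is none.
\item[Hitting Set] \cite{AVW16}. Decide whether every $a\in A$ is orthogonal to some $b\in B$.
\end{description}
The random problem was introduced by Kane and Williams \cite{KW19}. The fastest algorithm we know for it takes time $n^{2-\Omega(\log\log c/\log c)}$ \cite{AAZ24}. Random OV and Hitting Set each imply OV, and to our knowledge all three are open. We use no hypothesis about satisfiability, since a refutation of the Exponential Time Hypothesis has been announced \cite{Ope26}.

\subsection{Our results}
Our main result is that, for couplings and under Random OV, the exponent in \eqref{eq:abrw} is optimal up to a constant factor.

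\begin{theorem}\label{thm:intro}
Assume Random OV. For every $\delta>0$ there is a $c_0>0$ such that, in every sufficiently large fixed dimension $d$, Problem~\ref{prob:coup} cannot be solved in time
\[
O\left(n^{2-\delta}\Big(\frac{\log n}{\eps}\Big)^{c_0d}\right),
\]
even if the implied constant depends on $d$. Assuming only OV, the same holds for Problem~\ref{prob:dual} and for estimating $W_2^2(\p,\q)$ to relative error $\eps$.
\end{theorem}

This is a special case of Theorem~\ref{thm:lower}, which applies whenever $d$, $1/\eps$, and $d\log(1/\eps)/\log n$ exceed a large constant and $d\le n^{o(1)}$. In particular it covers a constant $\eps$ in dimension $O(\log n)$. In the other direction, if $\eps\le1/2$ and $d\log(1/\eps)=o(\log n)$, then rounding the input to a net solves Problems~\ref{prob:val}--\ref{prob:dual} in time $n^{1+o(1)}$ (compare the remark in \cite[Section~2]{ABRN19}).

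We prove two further results.
\begin{itemize}
\item Under the worst-case Hitting Set hypothesis, the exponent of $1/\eps$ in an algorithm for Problem~\ref{prob:coup} with dependence $n^{2-\delta}$ on $n$ must tend to infinity with $d$ (Theorem~\ref{thm:hs}).
\item Unconditionally, if Problem~\ref{prob:val} can be solved in time $O(n(\eps^{-1}\log n)^{o(d)})$ in fixed dimension, then for all fixed $\eps,\gamma>0$ it can be solved in time $O(n^{1+\gamma})+\Otilde(nd)$ in \emph{unbounded} dimension (Theorem~\ref{thm:collapse}).
\end{itemize}
We do not derive a lower bound for Problem~\ref{prob:val} from any of the three hypotheses.

\subsection{Our techniques}
The starting point is the Chinese remainder encoding of \cite{Wil18,Che20}, carried out in a number field as in \cite{SXY26}. Boolean vectors $a,b$ become short tuples $x,y$ of algebraic integers, and $a\perp b$ exactly when $S=x\cdot y$ is divisible by a fixed integer $\ell$. Earlier reductions then guess $S$ among $n^{\gamma}$ candidates and test each guess geometrically.

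Guessing suits a search for one pair, but it does not suit transportation. Only an $n^{-\gamma}$ fraction of the mass carries the right guess, so an algorithm with $\eps\gg n^{-\gamma}$ may ignore all of it. Taking $\eps$ that small gives up the bound $d\log(1/\eps)=O(\log n)$ as $d$ grows.

Our main idea is to let the coupling supply $S$. We replace $a$ by a cloud of points indexed by random algebraic integers $(u,w)$, and $b$ by a cloud indexed by $(u',w')$. Modulo $\ell$, we take $w\equiv1$ and $u\equiv u'\equiv w'\equiv0$. Moving mass between two points is cheap exactly when
\begin{equation}\label{eq:key}
u+Sw=u'+Sw'.
\end{equation}
If $\ell\nmid S$, this equation has no solution, as reduction modulo $\ell$ shows. If $\ell\mid S$, we prove that its two sides have almost the same distribution. So \emph{almost all} of one cloud can be moved cheaply onto the other, although neither cloud depends on $S$.

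A second idea trades dimension for precision. We test \eqref{eq:key} in only $k$ real embeddings of the field. This costs $O(k)$ dimensions, and the product formula leaves a gap of $n^{-O(1/k)}$ between solutions and non-solutions.

\subsection{Related work}
The closest lower bounds for transportation are due to Rohatgi \cite{Roh19}. He proved quadratic hardness of the exact earth mover's distance $W_1$ in dimension $2^{O(\log^*n)}$ under OV, and of finding a $(1+n^{-\delta})$-approximate matching in dimension $\omega(\log n)$ under Hitting Set. We follow him in reducing from matching in orthogonality graphs and in using auxiliary points to cap the costs. The proof of Theorem~\ref{thm:hs} combines our reduction with a variant of his argument.

For closest and furthest pair, Williams \cite{Wil18} and Chen \cite{Che20} proved hardness of exact computation in slowly growing dimension. Saha, Xu, and Ye \cite{SXY26} reached every superconstant dimension by using number fields in which small primes split completely. Such fields also underlie the codes of Lenstra \cite{Len86}. Rubinstein \cite{Rub18} treated constant precision in dimension $O(\log n)$. All these reductions enumerate guesses. Our statement about relative error does not need the two sides of \eqref{eq:key} to be close in distribution, and it is the part nearest to this line of work. The proof that they are close adapts the smoothing and convolution arguments of lattice cryptography \cite{MR07,Pei10}.

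On the algorithmic side, \cite{ABRN19} refines \eqref{eq:abrw} for data of low intrinsic dimension, and near-linear approximation schemes for $W_1$ also pay $\eps^{-O(d)}$ \cite{FL19}. In unbounded dimension, the approximation schemes we know for transportation costs have an exponent of $n$ that tends to $2$ as $\eps\to0$ \cite{BR24,BCJW25}.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$, and $\Otilde$ hides factors polylogarithmic in $n$ and $1/\eps$. The \emph{orthogonality graph} of lists $A,B$ joins $a\in A$ to $b\in B$ when $a\perp b$. The size of its largest matching is denoted by $\nu$. By K\H{o}nig's theorem, $\nu$ is also the size of its smallest vertex cover.

\subsection{Number fields of small discriminant}
Let $K$ be a totally real number field of degree $D$, with ring of integers $\cO$ and embeddings $\sigma_1,\dots,\sigma_D:K\to\RR$. We identify $z\in K$ with $(\sigma_i(z))_i\in\RR^D$, so that $\|z\|_\infty=\max_i|\sigma_i(z)|$. Then $\cO$ is a lattice of covolume $V=\sqrt{\operatorname{disc}K}$. Every nonzero $z\in\cO$ satisfies $\prod_i|\sigma_i(z)|\ge1$, and hence $\|z\|_\infty\ge1$. By a packing argument,
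\begin{equation}\label{eq:count}
\#\{z\in\cO:\|z\|_\infty\le R\}\le(2R+1)^D .
\end{equation}

The following is a standard consequence of the Golod--Shafarevich theorem, recalled in Appendix~\ref{app}.

\begin{fact}\label{fact:tower}
There are an integer $\Delta$ and totally real fields $\QQ=K_0\subset K_1\subset\cdots$ such that $K_i$ has degree $2^i$, the prime $2$ splits completely in $K_i$, and $\operatorname{disc}K_i\le\Delta^{2^i}$.
\end{fact}

\begin{defin}
A number field of degree $D$ is \emph{good} if it is totally real, $2$ splits completely in it, and its discriminant is at most $\Delta^D$.
\end{defin}

If $K$ is good and $\ell$ is a power of two, the Chinese remainder theorem gives a ring isomorphism
\begin{equation}\label{eq:crt}
\cO/\ell\cO\cong(\ZZ/\ell\ZZ)^D .
\end{equation}
The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:construct}
Given a power of two $D$, one can find in time $2^{O(D)}$ a good field of degree $D$, described by the multiplication table of a basis of $\cO$ with $\mathrm{poly}(D)$ bits. For any integer $R\ge1$, the set in \eqref{eq:count} can then be listed in time $(2R)^{O(D)}$.
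\end{lemma}

\subsection{Smooth distributions on the ring of integers}
For a compactly supported $C^3$ function $f:\RR\to\RR$, put $\|f\|_*:=\max(\|f\|_1,\|f'''\|_1)$. Its Fourier transform satisfies $|\hat f(\xi)|\le\|f\|_*\min(1,|\xi|^{-3})$. Sums of products of such functions over $\cO$ are close to integrals, at a scale that does not grow with the degree.

\begin{lemma}\label{lem:poisson}
Let $K$ be good of degree $D$, let $r\ge\Delta$ and $t\in\RR^D$, and let $f_1,\dots,f_D$ be compactly supported $C^3$ functions. Then
\[
\Big|\frac{V}{r^{D}}\sum_{z\in\cO}\prod_i f_i\Big(t_i+\frac{\sigma_i(z)}{r}\Big)-\prod_i\int f_i\Big|\le\Big(\frac{6\Delta}{r}\Big)^D\prod_i\|f_i\|_* .
\]
\end{lemma}

\begin{proof}
The dual lattice $\cO^*$ is the inverse different, a fractional ideal of norm $1/\operatorname{disc}K$. So each nonzero $\xi\in\cO^*$ has $\prod_i|\xi_i|\ge\Delta^{-D}$. Since $r\ge\Delta$,
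\[
\prod_i\min(1,|r\xi_i|^{-3})\le\prod_i\frac{\min(1,|\Delta\xi_i|^{-2})}{|r\xi_i|}\le\Big(\frac{\Delta}{r}\Big)^D\prod_i\min(1,|\Delta\xi_i|^{-2}).
\]
Distinct points of $\Delta\cO^*$ differ by at least $1$ in some coordinate, so each half-open cube of the integer grid contains at most one of them. The last product therefore sums over $\xi$ to at most $(2+2\sum_{j\ge1}j^{-2})^D\le6^D$. Thus the dual series in the Poisson summation formula for the lattice $r^{-1}\cO$ converges absolutely. Its zero term is $\prod_i\int f_i$, and its other terms obey the stated bound.
\end{proof}

Let $f$ be the probability density proportional to $\max(1-t^2,0)^4$, and put $F(z):=\prod_if(\sigma_i(z))$. Let $C_0\ge1$ be an absolute constant that bounds $\|f\|_*$ and also the norm $\|\cdot\|_*$ of $t\mapsto f(t)f(s-\lambda t)$, for all $s\in\RR$ and $|\lambda|\le1$. Put
\[
C_1:=6\Delta C_0,\qquad \ell_0:=40\Delta C_1 .
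\]
Until the end of Section~\ref{sec:red}, $\ell\ge\ell_0$ is a power of two.

Lemma~\ref{lem:poisson} with $r=\ell$ shows that $F(z/\ell^2)$ has a positive sum over every coset of $\ell\cO$. Hence \emph{every class modulo $\ell$ has a representative with $\|z\|_\infty\le\ell^2$.}

\begin{defin}
For $e\in\{0,1\}$ and $R\ge\ell^2$, let $\cD(e,R)$ be the distribution on $e+\ell\cO$ that gives $z$ a probability proportional to $F(z/R)$.
\end{defin}

\section{Embedding orthogonality graphs in $d$ dimensions}\label{sec:red}
Given $k\in[D]$, put $M:=\ell^D$ and $\theta:=M^{-36/k}$. For $\xi\in\cO^{2\ell}$, define
\[
\Phi(\xi):=\frac{1}{\ell^{18}\sqrt k}\big(\sigma_i(\xi)\otimes\sigma_i(\xi)\big)_{i\in[k]}\in\RR^{4\ell^2k},
\]
where $\sigma_i$ acts entrywise. The reduction is Algorithm~\ref{alg}. We call $X_*$ and $Y_*$ the \emph{reservoirs} and all other points \emph{ordinary}.

\begin{algorithm}[H]
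\begin{algorithmic}[1]
\Require Powers of two $\ell\ge\ell_0$ and $D$; $k\in[D]$; lists $A,B$ of $n$ vectors in $\{0,1\}^{(\ell-1)D}$
\Ensure Distributions $\p,\q$ on the unit sphere of $\RR^{4\ell^2k+3}$
\State Find a good field of degree $D$.
\State Cut each $a\in A$ into $\ell-1$ blocks of length $D$, and lift them through \eqref{eq:crt} to $x=(x_1,\dots,x_{\ell-1})$ with $\|x_j\|_\infty\le\ell^2$. Lift each $b\in B$ to $y$ in the same way.
\State $\mu\gets\cD(0,\ell^8)\otimes\cD(1,\ell^3)$, \quad $\mu'\gets\cD(0,\ell^8)\otimes\cD(0,\ell^3)$
\State $X(a,\omega)\gets(\Phi(u,1,wx,x),0)$ for $a\in A$ and $\omega=(u,w)\in\operatorname{supp}\mu$
\State $Y(b,\omega')\gets(\Phi(1,-u',y,-w'y),0)$ for $b\in B$ and $\omega'=(u',w')\in\operatorname{supp}\mu'$
\State $X_*\gets(0,\dots,0,1)$, \quad $Y_*\gets(0,\dots,0,-\theta)$
\State Append $(\sqrt{1-\|X\|^2},0)$ to every $X$ and $(0,\sqrt{1-\|Y\|^2})$ to every $Y$.\label{line:pad}
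\State Let $\p$ have mass $\mu(\omega)/2n$ at each $X(a,\omega)$ and $1/2$ at $X_*$.
\State Let $\q$ have mass $\mu'(\omega')/2n$ at each $-Y(b,\omega')$ and $1/2$ at $-Y_*$.
\end{algorithmic}
\caption{From an orthogonality graph to a transportation problem.}
\label{alg}
\end{algorithm}

The following theorem is the source of all our results. It uses no hypothesis.

\begin{theorem}\label{thm:red}
There is an absolute constant $\beta\in(0,1)$ such that for all $c\ge1$ and $\gamma\in(0,1)$ there is a $C$ with the following property. Let $n$ be large, let $N=\lceil n^{1+\gamma}\rceil$, and suppose that
\[
d\ge C,\qquad n^{-\beta\gamma}\le\eta\le\tfrac12,\qquad \eps\le\frac{\eta}{C\,n^{C/d}} .
\]
Given lists $A,B$ of $n$ Boolean vectors of dimension at most $c\log n$, each task below can be performed in time $\Otilde(dN)$ plus one call, with precision $\eps$ on $N$ points of $\RR^d$, to the indicated problem.
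\begin{enumerate}
\item[(i)] Using Problem~\ref{prob:val}: estimate $\nu$ within $\eta n$.
\item[(ii)] Using Problem~\ref{prob:coup}: list at most $N$ orthogonal pairs which, with probability at least $1-e^{-n}$, contain a matching of size at least $\nu-\eta n$.
\item[(iii)] Using Problem~\ref{prob:dual}: find a vertex cover of size at most $3\nu+\eta n$.
\item[(iv)] Using an estimate of $W_2^2$ with relative error $\eps$: decide whether $\nu>0$.
\end{enumerate}
The coordinates and weights in these calls are rationals with $O(\log n)$ bits.
\end{theorem}

The proof rests on two lemmas. The first says that the two sides of \eqref{eq:key} are nearly identically distributed.

\begin{lemma}\label{lem:balance}
Let $S\in\ell\cO$ satisfy $\|S\|_\infty\le\ell^5$. If $(u,w)\sim\mu$ and $(u',w')\sim\mu'$, then the laws of $u+Sw$ and $u'+Sw'$ are within $1/M$ in total variation.
\end{lemma}

\begin{proof}
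Since $S\in\ell\cO$, both laws live on $\ell\cO$. They are proportional to $h_1$ and $h_0$ respectively, where
\[
h_e(z):=\frac{V}{\ell^{2D}}\sum_{w\in e+\ell\cO}F\Big(\frac{w}{\ell^3}\Big)F\Big(\frac{z-Sw}{\ell^8}\Big),\qquad z\in\ell\cO .
\]
Apply Lemma~\ref{lem:poisson} with $r=\ell^2$ and
\[
f_i(t)=f(t)\,f\big(\sigma_i(z)\ell^{-8}-\sigma_i(S)\ell^{-5}\,t\big).
\]
These functions do not depend on $e$, and $\|f_i\|_*\le C_0$. Hence $|h_1(z)-h_0(z)|\le2(C_1/\ell^2)^D$ for every $z$. Both functions vanish unless $\|z\|_\infty\le2\ell^8$, which by \eqref{eq:count} holds for at most $(5\ell^7)^D$ elements of $\ell\cO$. Therefore
\[
\|h_1-h_0\|_1\le2(5C_1\ell^5)^D .
\]
Lemma~\ref{lem:poisson} with $r=\ell^2$ and with $r=\ell^7$ also gives
\[
\|h_0\|_1=\Big(\frac{V}{\ell^{2D}}\sum_{w\in\ell\cO}F(w/\ell^3)\Big)\sum_{u\in\ell\cO}F(u/\ell^8)\ge\frac12\cdot\frac{\ell^{7D}}{2V}\ge\frac{\ell^{7D}}{4\Delta^D}.
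\]
The total variation distance between the normalized functions is at most
\[
\frac{\|h_1-h_0\|_1}{\|h_0\|_1}\le8\Big(\frac{5\Delta C_1}{\ell^2}\Big)^D\le\Big(\frac{\ell_0}{\ell^2}\Big)^D\le\frac1M.\qedhere
\]
\end{proof}

The second lemma translates this into geometry. For two ordinary points, write $g:=\langle X(a,\omega),Y(b,\omega')\rangle$.

\begin{lemma}\label{lem:gap}
Algorithm~\ref{alg} is well defined, and $g\ge0$ always. If $a\not\perp b$, then $g\ge\theta$ for all $\omega,\omega'$. If $a\perp b$, then there is a coupling of $\mu$ and $\mu'$ under which $g=0$ with probability at least $1-1/M$.
\end{lemma}

\begin{proof}
The $2\ell$ entries of each of $\xi=(u,1,wx,x)$ and $\zeta=(1,-u',y,-w'y)$ have $\|\cdot\|_\infty\le\ell^8$. So $\|\sigma_i(\xi)\|^2,\|\sigma_i(\zeta)\|^2\le\ell^{18}$ for all $i\in[D]$, and $\|\Phi(\xi)\|,\|\Phi(\zeta)\|\le1$. Line~\ref{line:pad} thus makes sense, and it changes no inner product between an $X$ and a $Y$.

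Put $S=\sum_jx_jy_j$, so that $\|S\|_\infty\le\ell^5$, and put
\[
L:=\xi\cdot\zeta=(u+Sw)-(u'+Sw').
\]
Then $g=\frac1k\sum_{i\le k}\tau_i$, where $\tau_i:=\sigma_i(L)^2/\ell^{36}$ lies in $[0,1]$ for every $i\in[D]$.

Under \eqref{eq:crt}, the $i$th component of $S$ counts the blocks in which $a$ and $b$ both have a $1$ in position $i$. This count is less than $\ell$. Hence $a\perp b$ if and only if $S\in\ell\cO$.

If $a\not\perp b$, then $L\equiv S\not\equiv0\pmod\ell$, so $L$ is a nonzero algebraic integer. By the inequality of arithmetic and geometric means,
\[
g^k\ge\prod_{i\le k}\tau_i\ge\prod_{i\le D}\tau_i\ge\ell^{-36D}=\theta^k .
\]
If $a\perp b$, take a maximal coupling of the two laws in Lemma~\ref{lem:balance}, and draw $\omega$ and $\omega'$ conditionally on the coupled values. Then $L=0$ with probability at least $1-1/M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

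\paragraph*{Parameters and running time.}
By \eqref{eq:count}, the supports of $\mu$ and $\mu'$ have at most $(9\ell^9)^D\le M^{10}$ elements. The probabilities of $\cD(e,R)$ are proportional to the integers $\prod_i\sigma_i(R^2-z^2)^4$, so all weights are rationals with $O(\log(nM))$ bits. The isomorphism \eqref{eq:crt} consists of the $D$ ring homomorphisms $\cO\to\ZZ/\ell\ZZ$, which can be found by trying all $M$ images of the basis. Lemma~\ref{lem:construct} supplies the field, the lifts, and the supports. So there is an absolute constant $\kappa\ge11$ such that Algorithm~\ref{alg} runs in time $\Otilde(nM^\kappa)$, with coordinates computed to $O(\log n)$ bits.

Put $\beta=1/(3\kappa)$. Fix a power of two $\ell\ge\ell_0$ with $(\ell-1)/\log\ell\ge2\kappa c/\gamma$, and put $C=16\ell^{36}$. Let $D$ be the largest power of two with $M=\ell^D\le n^{\gamma/\kappa}$. Then $M>n^{\gamma/(2\kappa)}$. Consequently $(\ell-1)D\ge c\log n$, so we can pad the input vectors with zeros to length $(\ell-1)D$. For large $n$ we also have
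\[
1/M\le\eta/8,\qquad N\ge2nM^{10}+2\ge8n/\eta .
\]
Take $k=\min(D,\lfloor(d-3)/(4\ell^2)\rfloor)$. Either $k=D$ or $k\ge d/(8\ell^2)$. Hence $\theta\ge\ell^{-36}n^{-288\ell^2/d}$, and so $\eps\le\theta\eta/16$.

Run Algorithm~\ref{alg}. Pad the result with zero coordinates to dimension $d$, and with points of mass zero to $N$ points. Round the coordinates toward zero so that no cost changes by more than $\theta\eta/32$. A solution of Problem~\ref{prob:val}, \ref{prob:coup}, or~\ref{prob:dual} for the rounded instance is a solution with error at most $\theta\eta/8$ for the exact instance, after subtracting $\theta\eta/32$ from $\phi$ in the last case. We analyze the exact instance.

\paragraph*{The cost.}
Two ordinary points have cost $2+2g$. An ordinary point and a reservoir have cost $2$, and the two reservoirs have cost $2-2\theta$. Each reservoir has mass $1/2$, so a coupling $P$ moves as much mass between the reservoirs as between ordinary points. Its cost is therefore
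\begin{equation}\label{eq:cost}
2-2\sum_{\text{ordinary }i,j}P_{ij}\,(\theta-g_{ij}).
\end{equation}
Let $e(P)$ be $2n$ times the mass that $P$ puts on ordinary pairs with $a\perp b$. By Lemma~\ref{lem:gap}, \eqref{eq:cost} is at least $2-\theta e(P)/n$. The cloud of each vertex has mass $1/(2n)$, so a smallest vertex cover shows that $e(P)\le\nu$.

Conversely, take a largest matching. Along each of its edges, use the part of the coupling from Lemma~\ref{lem:gap} on which $g=0$, scaled by $1/(2n)$. Match all other ordinary mass with the opposite reservoir, and match what is left of the reservoirs with each other. This costs at most $2-\theta(1-1/M)\nu/n$. Thus
\begin{equation}\label{eq:value}
2-\frac{\theta\nu}{n}\le W_2^2(\p,\q)\le2-\frac{\theta\nu}{n}+\frac{\theta\eta}{8},
\end{equation}
and the estimate $n(2-\hat W)/\theta$ proves (i).

\paragraph*{The coupling.}
By \eqref{eq:value}, the returned coupling satisfies $e(\hat P)\ge\nu-\eta n/4$. List the orthogonal pairs $(a,b)$ that occur among the $N$ samples. Let $Z$ be any set of fewer than $\nu-\eta n$ vertices. Each sample gives an orthogonal pair disjoint from $Z$ with probability at least $(e(\hat P)-|Z|)/(2n)\ge3\eta/8$. So $Z$ covers the list with probability at most $e^{-3n}$. A union bound over at most $4^n$ sets $Z$ and K\H{o}nig's theorem give (ii).

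\paragraph*{The potentials.}
Write $\phi_*,\psi_*$ for the potentials of the reservoirs. By feasibility, the quantities
\[
s(a,\omega):=\frac{2-\phi(a,\omega)-\psi_*}{2\theta},\qquad s(b,\omega'):=\frac{2-\phi_*-\psi(b,\omega')}{2\theta}
\]
are nonnegative. When $g=0$ they sum to at least $1$, because then $\phi(a,\omega)+\psi(b,\omega')\le2$ and $\phi_*+\psi_*\le2-2\theta$. Let $\bar s(a)$ and $\bar s(b)$ be their averages under $\mu$ and $\mu'$. By Lemma~\ref{lem:gap}, $\bar s(a)+\bar s(b)\ge1-1/M\ge2/3$ whenever $a\perp b$. So the vertices with $\bar s\ge1/3$ form a vertex cover. The dual objective equals $2-\frac\theta n\sum_v\bar s(v)$, where $v$ runs over all vertices. By \eqref{eq:value}, $\sum_v\bar s(v)\le\nu+\eta n/8$, which proves (iii).

\paragraph*{Relative error.}
Here we use a different instance. Drop the reservoirs, and use their coordinate as a height. Put a source at the origin, the points $X(a,\omega)$ at height $2$, the points $-Y(b,\omega')$ at height $4$, and a sink at height $6$ above the origin. Let $\p$ be uniform on all points but the sink, and $\q$ uniform on all points but the source. Let $N'$ be the number of atoms of each.

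Some optimal coupling is a bijection, and a bijection consists of a path from source to sink together with cycles. Fixed points cost nothing. So $N'W_2^2$ is the length of a shortest path from source to sink under squared distances. A path that skips a level has length at least $4^2+2^2=20$. Any other path contains a step between each two consecutive levels, of lengths $5$, $6+2g$, and $5$. Hence $N'W_2^2=16+2\min g$, which is $16$ if $\nu>0$ and at least $16+2\theta$ otherwise. Rounding as above changes this value by at most $3\theta\eta/32$, and relative error $\eps\le\theta/32$ still separates the two cases. Scaling by $1/8$ puts the points in the unit ball. This proves (iv). \qed

\section{Lower bounds}

\begin{theorem}\label{thm:lower}
Assume Random OV. For every $\delta>0$ there is a $C$ with the following property. Let $d=d(n)$ and $\eps=\eps(n)$ be computable in time $O(n)$ and satisfy, for large $n$,
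\[
C\le d\le n^{o(1)},\qquad\eps\le1/C,\qquad d\log(1/\eps)\ge C\log n .
\]
Then Problem~\ref{prob:coup} with these parameters cannot be solved in time $O(n^{2-\delta})$. Assuming only OV, the same holds for Problem~\ref{prob:dual} and for estimating $W_2^2$ to relative error $\eps$.
\end{theorem}

To deduce Theorem~\ref{thm:intro}, apply this with $\delta/2$, a fixed $d\ge C$, and $\eps=1/\lceil n^{C/d}\rceil$. For $c_0=\delta/(4C)$, the running time in Theorem~\ref{thm:intro} is then $\Otilde(n^{2-3\delta/4})$, which is excluded.

\begin{theorem}\label{thm:hs}
Assume Hitting Set. For all $\delta,\lambda>0$ there is a fixed dimension $d$ in which Problem~\ref{prob:coup} cannot be solved in time $O(n^{2-\delta}\eps^{-\lambda})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
We may assume $\delta\le1/4$. Let $c\ge1$ be the constant that the relevant hypothesis gives for $\delta/10$. Let $C'$ be the constant of Theorem~\ref{thm:red} for $5c$ and $\gamma=\delta/4$. Put $\eta=1/32$ and $C=(32C')^2$. On instances with $N$ points,
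\[
\eps\le\min(C^{-1},N^{-C/d})\le C^{-1/2}N^{-C/(2d)}\le\frac{\eta}{C'n^{C'/d}} .
\]
So an algorithm with running time $O(N^{2-\delta})$ performs the corresponding task of Theorem~\ref{thm:red}, on lists of length $n$ and dimension at most $5c\log n$, in time $O(n^{2-\delta/2})$. Task (iv) contradicts OV at once. We treat the other two tasks in turn.

\paragraph*{Vertex covers solve OV.}
Assume that $n$ is a power of $4$, and find a vertex cover $Z$ by task (iii). If $|Z|>n/4$, then $\nu>0$. Otherwise every orthogonal pair lies in $(Z\cap A)\times B$ or $A\times(Z\cap B)$, and these two sets are covered by $8$ instances of size $n/4$. Recurse on them, and use exhaustive search once the size falls below $\sqrt n$. There are $O(n^{3/4})$ instances in all, so with high probability no call errs. The total time is
\[
\sum_{i\ge0}8^i\,O\big((n/4^i)^{2-\delta/2}\big)+\Otilde(n^{7/4})=O(n^{2-\delta/2}),
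\]
contradicting OV.

\paragraph*{Large matchings solve Random OV.}
We hide an orthogonal pair among the many pairs that are orthogonal only on a prefix of the coordinates. Let $m=\lfloor c\log n\rfloor$. For $s+t\le j$, independent uniform vectors of weights $s$ and $t$ in $\{0,1\}^j$ are orthogonal with probability
\[
\pi(j,s,t)=\frac{(j-s)!\,(j-t)!}{j!\,(j-s-t)!}.
\]
The algorithm has two phases, and checks each pair it finds on all $m$ coordinates.

\emph{Phase 1.} For each $(s,t)$ with $\pi(m,s,t)>n^{-1/4}$, consider the vectors of weight $s$ in $A$ and those of weight $t$ in $B$. If either class has fewer than $\sqrt n$ members, test all pairs. Otherwise test $\lceil\sqrt n\rceil$ disjoint pairs; one of them is orthogonal except with probability $\exp(-n^{1/4})$.

\emph{Phase 2.} For each $(j,s,t)$ with $j\le m$ and $\pi=\pi(j,s,t)\in[n^{-1/3},n^{-1/4}]$, choose a prime $r$ with $1/8\le r\pi\le1/4$. Take the length-$j$ prefixes of weight $s$ in $A$, and pad them with fresh uniform vectors of that weight to a multiple of $r^2$. Arrange them, in order, in copies of the affine plane $\mathbb F_r^2$. Do the same with the prefixes of weight $t$ in $B$. Now perform $T=\lceil20\log n\rceil$ trials. In trial $i$, the lines of slope $i$ divide each side into groups of size $r$. For each group from $A$ and each group from $B$, apply a fresh random permutation to the $j$ coordinates, shuffle both groups, and run task (ii). This is allowed since $j\le5c\log r$.

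There are $O(m^3T)$ trials in all, each with $O((n/r)^2)$ calls. Since $r\ge n^{1/4}/8$, the total time is $\Otilde(n^{2-\delta/8})$.

For correctness, fix a position in each list, and condition on the vectors $a,b$ there, with $a\perp b$. Let $\pi_j$ be the value of $\pi$ at their length-$j$ prefixes. The formula gives $\pi_0=1$ and $\pi_{j+1}\ge\pi_j/m$. So either $\pi_m>n^{-1/4}$, and Phase 1 treats the weights of $(a,b)$, or some $\pi_j$ lies in $[n^{-1/3},n^{-1/4}]$. In the second case we show that Phase 2 misses $(a,b)$ with probability at most $n^{-3}$.

Condition also on the weights of all length-$j$ prefixes. The other prefixes are then independent and uniform given their weights. Two lines through a point share no other point, so the $T$ calls that contain $(a,b)$ are independent. In each call, the input has the law of two uniformly random lists of weights $s$ and $t$, conditioned on orthogonality at a uniformly random pair of positions, and $(a,b)$ occupies those positions. Hence the call misses $(a,b)$ with probability $E/(r^2\pi)$, where $E$ is the expected number of orthogonal pairs missed on \emph{unconditioned} random lists.

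In the unconditioned graph, the expected number of edges that share an endpoint with another edge is at most $r^2\pi\cdot2r\pi\le r^2\pi/2$. Each isolated edge that is missed lowers the matching number by one, so a successful call misses at most $\eta r$ of them. Therefore
\[
E\le r^2\pi/2+(\eta+o(1))r\le(3/4+o(1))\,r^2\pi .
\]
All $T$ calls miss $(a,b)$ with probability at most $(4/5)^T\le n^{-3}$. A union bound over the $n^2$ pairs and the classes of Phase 1 shows that the algorithm is correct with probability $1-o(1)$, whatever the Bernoulli mean. This contradicts Random OV. \qed

\subsection{Proof of Theorem~\ref{thm:hs}}
Suppose that such an algorithm exists in every fixed dimension, with $\delta\le1/2$. Put $\gamma=\delta/(4\lambda+4)$. Given $c$, apply Theorem~\ref{thm:red} for $c+1$, with $\eta=n^{-\beta\gamma}$, $d=\lceil C/\gamma\rceil$, and $\eps=n^{-2\gamma}/C$. Task (ii) then takes time $O(n^{(1+\gamma)(2-\delta)+2\gamma\lambda})=O(n^{2-\delta/2})$.

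Add a coordinate equal to $1$ on $B$ and $0$ on $A$. We delete a vector of $A$ by setting this coordinate to $1$. Run task (ii), delete every $a$ that occurs in the list, and repeat until a round deletes fewer than $\eta n$ vectors. This takes at most $1/\eta+1$ rounds, and afterward $\nu<2\eta n$ with high probability.

Now, while some $a$ remains, scan $B$ for a vector $b\perp a$. If there is none, answer no. Otherwise delete every remaining vector orthogonal to $b$. If all of $A$ is deleted, answer yes. The pairs $(a,b)$ chosen form a matching, so there are at most $2\eta n+1$ scans. The total time is $\Otilde(n^{2-\delta/4}+n^{2-\beta\gamma})$. These exponents do not depend on $c$, which contradicts Hitting Set. \qed

\section{Estimating the cost: from unbounded to fixed dimension}

\begin{theorem}\label{thm:collapse}
Let $\alpha\ge1$, and let $h\ge0$ satisfy $\liminf_{d\to\infty}h(d)/d=0$. Suppose that in each fixed dimension $d$, Problem~\ref{prob:val} can be solved in time $O(n^\alpha(\eps^{-1}\log n)^{h(d)})$. Then for all fixed $\eps,\gamma>0$, a randomized algorithm solves Problem~\ref{prob:val} in time $O(n^{\alpha+\gamma})+\Otilde(nd)$, where $d$ is now arbitrary and the implied constants do not depend on it.
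\end{theorem}

We need to express an assignment problem as matching in an orthogonality graph, again without losing mass to wrong guesses. The next lemma combines the unfolding of Kao, Lam, Sung, and Ting \cite{KLST01} with a tree of counters whose values are shared between the two endpoints of an edge.

\begin{lemma}\label{lem:unfold}
Fix $\rho>0$. Let $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^m$, with $m$ large. Let $w_{ij}$ be the number of coordinates on which $a_i$ and $b_j$ agree, and let $w^*$ be the largest weight of a perfect matching. There is an integer $G\le2^{\rho m}$ such that one can construct, in time $nG\,\mathrm{poly}(m)$, two lists of $nmG$ Boolean vectors of dimension $O_\rho(m)$ with $\nu=Gw^*$.
\end{lemma}

\begin{proof}
Let $k$ be a large constant, and put $H=\lceil\log_km\rceil+1$ and $Q=(k+1)^H>2m$. Build a tree of height $H$ whose leaves are the $m$ coordinates, with $\lceil m/k^r\rceil$ nodes at height $r$ and at most $k$ children per node. A \emph{labeling} $u$ assigns $u_v\in\{0,\dots,k\}$ to each internal node $v$. The number of labelings is $G\le(k+1)^{2m/k+H}$, which is at most $2^{\rho m}$ when $k$ and then $m$ are large.

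Given $a_i,b_j$ and labelings $u,u'$, define a bit $e_v$ at each node. At a leaf, it indicates that $a_i$ and $b_j$ agree there. At an internal node, it indicates that $u_v<u'_v$. Call $(u,u')$ \emph{consistent} if every internal node $v$ satisfies
\begin{equation}\label{eq:node}
\sum_{v'\text{ child of }v}e_{v'}\equiv u_v-u'_v\pmod{k+1}.
\end{equation}
Working up from the leaves, either labeling determines the other. So for each $(i,j)$, the consistent pairs form a bijection between labelings.

The sum in \eqref{eq:node} lies in $[0,k]$, so it equals $u_v-u'_v+(k+1)e_v$. Put $U(u):=\sum_v(k+1)^{\mathrm{height}(v)-1}u_v$. Summing these equalities with the same coefficients gives
\[
w_{ij}=U(u)-U(u')+Qe_{\mathrm{root}}.
\]

Form a graph with left vertices $(i,s,u)$ and right vertices $(j,t,u')$, where $s,t\in[m]$. Join two vertices if $(u,u')$ is consistent for $(i,j)$ and
\begin{equation}\label{eq:top}
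U(u)-s+1\equiv U(u')+t\pmod Q .
\end{equation}
Given consistency, \eqref{eq:top} is equivalent to $s+t=w_{ij}+1$, because $Q>2m$. Each edge $(i,j)$ of an optimal matching thus yields $Gw_{ij}$ disjoint edges, so $\nu\ge Gw^*$. By Egerv\'ary's theorem there are nonnegative integers $y_i,z_j$ of total $w^*$ with $y_i+z_j\ge w_{ij}$. The vertices with $s\le y_i$ or $t\le z_j$ form a vertex cover, so $\nu\le Gw^*$.

Finally, adjacency is a conjunction of $O(m)$ conditions, each involving $O_k(1)$ bits determined by the left vertex and $O_k(1)$ bits determined by the right vertex. These are the conditions \eqref{eq:node} and the equalities between binary digits of the two residues in \eqref{eq:top}. For each condition, the left vertex writes the indicator vector of its own string of bits. The right vertex writes the indicator vector of the set of left strings that would violate the condition. The concatenated vectors are orthogonal exactly when the vertices are adjacent.
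\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}
It suffices to achieve error $O(\eps)$.

\paragraph*{Reduction to the hypercube.}
Round $\p$ and $\q$ to multiples of $1/n'$, where $n'=\lceil n/\eps\rceil$. This moves mass at most $\eps$ in each distribution, and so changes $W_2^2$ by $O(\eps)$. We now have uniform distributions on lists $x_1,\dots,x_{n'}$ and $y_1,\dots,y_{n'}$. Their second moments are known, so it remains to estimate the largest average of $\langle x_i,y_j\rangle$ over a perfect matching.

Draw independent uniform vectors $r_1,\dots,r_m\in\{\pm1\}^d$, and let $\chi$ denote truncation to $[-1/\eps,1/\eps]$. Using independent coins, set bit $t$ of $a_i$ to $1$ with probability $(1+\eps\chi(\langle r_t,x_i\rangle))/2$. Define $b_j$ from $y_j$ in the same way. For $\|x\|\le1$ we have $\mathbb E\langle r_t,x\rangle^4\le3$, so truncation changes $\langle r_t,x\rangle$ by at most $\sqrt3\,\eps$ in $L^2$. Hence each bit of $a_i$ and $b_j$ agrees with probability $\frac12(1+\eps^2\langle x_i,y_j\rangle)+O(\eps^3)$. By Hoeffding's inequality, for a suitable $m=O_\eps(\log n)$, with probability at least $1-n^{-20}$ all pairs satisfy
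\[
\langle x_i,y_j\rangle=\eps^{-2}\big(2w_{ij}/m-1\big)+O(\eps).
\]
It is therefore enough to estimate $w^*/(n'm)$ within $\eps^3$.

\paragraph*{Reduction to fixed dimension.}
Fix a small $\gamma'>0$, and apply Lemma~\ref{lem:unfold} with $\rho$ so small that $G\le n^{\gamma'}$. We obtain lists of length $n_1=n'mG=\Otilde(n^{1+\gamma'})$ and dimension at most $c\log n_1$, where $c$ depends only on $\eps$ and $\gamma'$. They satisfy $\nu/n_1=w^*/(n'm)$.

Let $C$ be the constant of Theorem~\ref{thm:red} for $c$ and $\gamma'$, and fix $d'\ge C$ with $Ch(d')/d'\le\gamma'$. Task (i) in dimension $d'$, with $\eta=\eps^3/2$, gives the required estimate in time
\[
\Otilde\big(n_1^{\alpha(1+\gamma')}\,n_1^{Ch(d')/d'}\big)=\Otilde\big(n_1^{\alpha(1+\gamma')+\gamma'}\big).
\]
This is $O(n^{\alpha+\gamma})$ when $\gamma'$ is small enough. \qed

\section{Conclusion}
Under Random OV, a truly subquadratic algorithm for near-optimal couplings must pay $(1/\eps)^{\Omega(d)}$, so the exponent in \eqref{eq:abrw} can be improved by at most a constant factor. Our constant $c_0$ depends on the dimension constant in the hypothesis, and we do not determine it.

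Two questions remain open. The first is whether the bound for couplings follows from a worst-case hypothesis; Hitting Set gives us only an unbounded exponent. The second is whether additive estimation of the cost alone is hard under OV. By Theorem~\ref{thm:collapse}, a lower bound of $n^{1+\Omega(1)}$ for a single fixed $\eps$ in dimension $n^{o(1)}$ would already exclude near-linear time with exponent $o(d)$ in fixed dimension.

\appendix
\section{Deferred details about number fields}\label{app}

\subsection{Existence of the tower}
We use the Golod--Shafarevich theorem in the following form (see \cite{Sch86,TV02}). Let $\Sigma$ be a finite set of places of a number field that contains the infinite places. If the $2$-rank of the $\Sigma$-class group is at least $2+2\sqrt{|\Sigma|+1}$, then the maximal unramified pro-$2$ extension in which all of $\Sigma$ splits completely is infinite.

\begin{proof}[Proof of Fact~\ref{fact:tower}]
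Take distinct primes $p_1,\dots,p_{12}\equiv1\pmod8$, and let $K_1=\QQ(\sqrt{p_1\cdots p_{12}})$. The prime $2$ splits in $K_1$. Let $\Sigma$ consist of the two real places and the two places above $2$. The field $\QQ(\sqrt{p_1},\dots,\sqrt{p_{12}})$ is unramified over $K_1$, and $\Sigma$ splits completely in it. So the $2$-rank in question is at least $11>2+2\sqrt5$.

An infinite pro-$2$ group has an infinite chain of open subgroups, each of index $2$ in the one before. Their fixed fields are the $K_i$. Unramified extensions preserve the root discriminant, so we may take $\Delta=p_1\cdots p_{12}$.
\end{proof}

\subsection{Finding a good field}
We use two algorithmic results. First, the points of a rank-$D$ lattice that lie in an ellipsoid, both given by rational data, can be listed in time $2^{O(D)}$ times their number (plus one), up to a factor polynomial in the input length \cite{DPV11}. Second, the maximal order of a number field can be computed in polynomial time from any order and the prime factors of its discriminant \cite[Section~4]{Len92}.

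\begin{proof}[Proof of Lemma~\ref{lem:construct}]
We begin with the listing. The Gram matrix of $\cO$ is the integer matrix of the trace form. Nonzero elements of $\cO$ have Euclidean norm at least $\sqrt D$, so at most $(2R+1)^D$ elements have Euclidean norm at most $R\sqrt D$. List them, and keep those with $\|z\|_\infty\le R$.

Next, let $K\subset K'$ be good fields of degrees $E$ and $2E$. The successive minima of $\cO_{K'}$ in the norm $\|\cdot\|_\infty$ are at least $1$. By Minkowski's second theorem, their product is at most $\sqrt{\operatorname{disc}K'}\le\Delta^E$. So the $(E+1)$st minimum is at most $\Delta$, and some $v\in\cO_{K'}\setminus K$ has $\|v\|_\infty\le\Delta$. If $\bar v$ is its conjugate over $K$, then $K'=K(\sqrt z)$ for $z=(v-\bar v)^2\in\cO_K$, and $\|z\|_\infty\le4\Delta^2$.

Now search level by level, starting from $\QQ$. For each retained field $K$ of degree $E$, try every totally positive nonsquare $z\in\cO_K$ with $\|z\|_\infty\le4\Delta^2$. The order $\cO_K[\sqrt z]$ has discriminant $(\operatorname{disc}K)^2\prod_i\sigma_i(4z)=2^{O(E)}$. Factor this number by trial division, and compute the maximal order. Retain the new field if its discriminant is at most $\Delta^{2E}$ and its maximal order has $2E$ distinct ring homomorphisms to $\ZZ/2\ZZ$. The second condition says that $2$ splits completely, and it can be tested by exhaustive search. Apply LLL reduction to each retained basis, so that its multiplication table has $\mathrm{poly}(E)$ bits.

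By the preceding paragraph and induction, the search retains a copy of each $K_i$ from Fact~\ref{fact:tower} up to degree $D$. By \eqref{eq:count}, the number of candidates at each level is at most $\prod_{2^i<D}(8\Delta^2+1)^{2^i}=2^{O(D)}$, and each takes time $2^{O(D)}$.
\end{proof}

\end{document}
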